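# Minimax Regret for Associative Reinforcement Learning with Inexact or Drifting Linear Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the $\tilde O(\sqrt{dT})$ regret bound for linear contextual bandits survives when the linear value function is inexact or changes over time. There are $T$ trials, $K$ alternatives per trial, and $d$ features. Feature vectors have norm at most $1$ and weight vectors have norm at most $\sqrt d$. Features and reward distributions are fixed in advance. All rates are capped at $T$ and hold up to powers of $\ln(KT)$.

If the expected rewards are within a known distance $\varepsilon$ of a linear function, the minimax regret is

$$\sqrt{dT}+\varepsilon T+\min\left\{(Kd)^{1/4}\varepsilon^{1/2}T^{3/4},\ \varepsilon\sqrt d\,T\right\}.$$

Our algorithm for this rate is not computationally efficient. If the value function is linear but drifts, with a known bound $V$ on the total variation of its values, the minimax regret is

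$$\sqrt{dT}+d^{1/3}\min\{K,d\}^{1/6}V^{1/3}T^{2/3},$$

and it is attained in polynomial time. Thus drift can cost polynomially more than the stationary bound suggests. We also find the minimax regret for a known bound on the Euclidean path length of the weight vector.

**Keywords:** Contextual Bandits, Confidence Bounds, Linear Value Function, Misspecification, Drift, Minimax Regret

## 1. Introduction

In associative reinforcement learning with linear value functions, an algorithm repeatedly sees the feature vectors of $K$ alternatives, picks one, and observes only its reward. Auer (2002) proved that confidence bounds give regret $\tilde O(\sqrt{dT})$ in this model. The number of alternatives enters only through a logarithm, because every observation also says something about the alternatives that were not picked.

This transfer of information relies on one fixed linear function being exactly right. The same paper gives two reasons to ask for more. In its motivating example, click probabilities are only approximately linear. And its other half, on bandits without features, is about environments that change. For both situations the known upper and lower bounds differ by polynomial factors in $K$ and $d$.

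We close both gaps up to logarithmic factors. We assume that features and reward distributions are fixed in advance, and that a bound on the error or on the drift is known.

For inexact value functions the answer comes from a count. An error of size $\varepsilon$ can make a least-squares estimate wrong by a much larger amount $g$. But about $d\varepsilon^2/g^2$ corrections repair all errors of size $g$, and each correction can be found at a regret of about $K/g$. Conversely, about this many independent $K$-armed bandit problems can be hidden in an error of size $\varepsilon$. Balancing $Kd\varepsilon^2/g^3$ against $gT$ gives a regime with regret $(Kd)^{1/4}\varepsilon^{1/2}T^{3/4}$.

For drifting value functions one might expect that an environment has to move the values by about $g$ to force the algorithm to learn them again to accuracy $g$. We show that this is false. Moves of size about $g/\sqrt{\min\{K,d\}}$ suffice, up to logarithms, and this factor determines the minimax regret.

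Section 2 reviews the use of confidence bounds in stages and adds random audits to it. Section 3 treats approximately linear value functions, and Section 4 treats drifting ones. Each of these two sections begins with a comparison to earlier results.

## 2. Confidence Bounds in Stages

The model goes back to Abe and Long (1999) and Auer (2002). Let $K\ge2$ and $d\ge3$. In trial $t=1,\dots,T$ the algorithm sees vectors $z_1(t),\dots,z_K(t)\in\mathbf R^d$ of Euclidean norm at most $1$. It chooses $i(t)$ and observes $x_{i(t)}(t)$. The rewards $x_i(t)\in[0,1]$ are independent with means $\mu_i(t)$. An *instance* fixes all feature vectors and reward distributions before the first trial. The regret is

$$R(T)=\sum_{t=1}^T\Big(\max_i\mu_i(t)-\mu_{i(t)}(t)\Big).$$

For a confidence parameter $\delta\in(0,1]$ we write

$$\kappa=\min\{K,d\},\qquad \Lambda=\ln(8KT/\delta).$$

The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $v'$ is the transpose of $v$. Our upper bounds hold with probability $1-\delta$. Taking $\delta=1/T$ gives bounds in expectation.

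If $\mu_i(t)=f\cdot z_i(t)$, Auer's algorithm SupLinRel has regret $\tilde O(\sqrt{dT})$. It passes the alternatives through stages of increasing accuracy. Each stage uses only its own observations, so its confidence bounds concern sums of independent variables. Chu et al. (2011) gave a version based on ridge regression and a matching lower bound. Li et al. (2019) refined the logarithmic factors. Features that react to past rewards lead to a different problem (Jin, 2026), which we do not consider.

Our algorithms share the master in Figure 1. Steps 1 and 4 are those of the algorithms just mentioned. Step 3 is added so that a stage occasionally examines alternatives about which it is already confident. A stage represents alternative $i$ by a vector $v_i=v_i(t)$, computed from $z_i(t)$ and $t$. We write $v_\tau,x_\tau,\mu_\tau$ for the vector, reward and mean of the alternative chosen in trial $\tau$.

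> **Master algorithm**
>
> **Parameters:** $\delta$, $T$, and $\Delta=2^{-S}\ge\sqrt{d/T}$ for an integer $S\ge1$.
>
> **Initialization:** Stage $s=1,\dots,S$ has accuracy $\Delta_s=2^{-s}$ and its own set $\Psi$ of recorded trials, initially empty. It maintains $G=I+\sum_{\tau\in\Psi}v_\tau v_\tau'$ and $b=\sum_{\tau\in\Psi}x_\tau v_\tau$.
>
> **In each trial,** set $A_1=\{1,\dots,K\}$ and run stages $s=1,2,\dots$ until the trial ends.
>
> 1. *Learn.* If $v_i'G^{-1}v_i>\Delta_s^2/\Lambda$ for some $i\in A_s$, choose the first such $i$, record the trial, and end it.
> 2. *Estimate.* Compute estimates $\hat\mu_i$, $i\in A_s$, from the features and the stage's own observations.
> 3. *Audit.* With probability $\Delta/\Delta_s$, choose $i\in A_s$ uniformly at random, give the reward to this stage, and end the trial.
> 4. *Eliminate.* Set $A_{s+1}=\{i\in A_s:\hat\mu_i\ge\max_{j\in A_s}\hat\mu_j-16\Delta_s\}$.

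Figure 1: The master algorithm. A version of it specifies the vectors $v_i$, the estimates, and whether audits are always or never recorded in $\Psi$.

Every trial ends by stage $S$, and $S\le\min\{\Lambda,T\}$. A trial is *misjudged* at stage $s$ if it reaches step 2 there and $|\hat\mu_i-\mu_i(t)|>8\Delta_s$ for some $i\in A_s$. Let $N_s$, $U_s$ and $M_s$ be the numbers of learning trials, audits and misjudged trials at stage $s$. Put $\Delta_0=1$.

**Lemma 1** *For every $s_0\in\{0,\dots,S\}$,*

$$R(T)\le32\Delta_{s_0}T+64\sum_{s=1}^{s_0}\Delta_s(N_s+U_s+M_s).$$

**Proof.** Suppose that $A_s$ contains an optimal alternative and that the trial is not misjudged at stage $s$. Then step 4 keeps this alternative, and every member of $A_{s+1}$ has regret at most $32\Delta_s=64\Delta_{s+1}$.

Charge each trial to the first stage $s\le s_0$ at which it ends or is misjudged. The chosen alternative lies in $A_s$, so its regret is at most $64\Delta_s$. A trial that is not charged has regret at most $32\Delta_{s_0}$. □

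Suppose that $\mu_i(t)=\theta\cdot v_i(t)+e_i(t)$ for some vector $\theta$, with $|e_i(t)|\le\varepsilon$. The ridge estimate of a stage then splits into a linear value, a bias and a noise term:

$$v'G^{-1}b=\theta\cdot v+v'G^{-1}u+v'G^{-1}\xi,\qquad u=\sum_{\tau\in\Psi}e_\tau v_\tau-\theta,\quad \xi=\sum_{\tau\in\Psi}(x_\tau-\mu_\tau)v_\tau. \tag{1}$$

Only one reward is observed in a trial. We may therefore assume that each stage has its own independent copies of all rewards, one for learning and one for audits, and its own coins. The *input* of stage $s$ is the list of trials that reach it, together with their sets $A_s$. The input depends only on the rewards and coins of earlier stages.

**Lemma 2** *For each stage $s$, each of the following holds with probability at least $1-e^{-\Lambda}$.*

*(a) Whenever step 2 is reached, $|v_i'G^{-1}\xi|\le\Delta_s$ for all $i\in A_s$.*

*(b) $U_s\le2T\Delta/\Delta_s+\Lambda$.*

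**Proof.** Given the input and the coins of the stage, the recorded trials and their alternatives are fixed. Hence $v_i'G^{-1}\xi$ is a weighted sum of independent centered rewards. The squared weights sum to at most $v_i'G^{-1}v_i\le\Delta_s^2/\Lambda$. By Hoeffding's inequality, (a) fails with probability at most $2KTe^{-2\Lambda}\le e^{-\Lambda}$.

Part (b) follows from $\mathbf E[e^{U_s}]\le\exp((e-1)T\Delta/\Delta_s)$ and Markov's inequality. □

We control the bias through the potential $\Phi=u'G^{-1}u$, which starts at $\|\theta\|^2$. The following standard identity is proved in Appendix A.

**Lemma 3** *Let $u$ be any vector. Replacing $(G,u)$ by $(G+vv',u+ev)$ changes $\Phi$ by*

$$e^2-\frac{(e-v'G^{-1}u)^2}{1+v'G^{-1}v}.$$

*Moreover, the final matrix of stage $s$ satisfies $N_s\Delta_s^2/(2\Lambda)\le\ln\det G$.*

## 3. Approximately Linear Value Functions

An instance is *$\varepsilon$-linear*, for $\varepsilon\in[0,1]$, if some $f$ with $\|f\|\le\sqrt d$ satisfies $|\mu_i(t)-f\cdot z_i(t)|\le\varepsilon$ for all $i$ and $t$. Auer assumed $\|f\|\le1$. Our upper bounds cover that case, and our lower bounds are stated for the larger radius.

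Three upper bounds are known, up to logarithms.

- Takemura et al. (2021) obtain $\sqrt{dT}+\varepsilon\sqrt d\,T$ with confidence bounds in stages.
- Foster and Rakhlin (2020) obtain $\sqrt{KdT}+\varepsilon\sqrt K\,T$ by a reduction to regression. Foster et al. (2020) remove the need to know $\varepsilon$.
- Exp4 (Auer et al., 2002), run on a net of weight vectors, obtains $\sqrt{KdT}+\varepsilon T$.

On the other side, $\sqrt{dT}$ and $\varepsilon T$ are unavoidable. Lattimore et al. (2020), building on Du et al. (2020), prove a lower bound of order $\varepsilon\min\{T,K\}\sqrt{d/\ln K}$. It matches $\varepsilon\sqrt d\,T$ when there are as many alternatives as trials.

For an example of the gap, take $K=d$, $T\ge d^2$ and $\varepsilon=\sqrt{d/T}$. All three upper bounds are then $d\sqrt T$, and the lower bounds give $\sqrt{dT}$. We show that the minimax regret is $d^{3/4}\sqrt T$.

### 3.1 An Algorithm for Approximately Linear Value Functions

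Algorithm CorrLinRel (Figure 2) considers all short lists of perceptron-like corrections to the ridge estimate. One list will be accurate for all alternatives in all trials where an estimate is needed. The audits find predictions close to those of this list.

A single badly estimated alternative among $K$ can spoil a trial. Squared loss is unsuitable for finding it, since small errors on the other alternatives may outweigh it. We instead let a list bet against the current estimate only when the two disagree substantially.

> **Algorithm CorrLinRel**
>
> Run the master with $v_i(t)=\sqrt d\,z_i(t)$. Audits are not recorded in $\Psi$.
>
> **Initialization of stage $s$:** A *correction* is a triple $(\tau,j,\sigma)\in\{1,\dots,T\}\times\{1,\dots,K\}\times\{\pm1\}$. Let $\mathcal H$ contain all lists of at most $r_s=\lfloor4d\Lambda\varepsilon^2/\Delta_s^2\rfloor$ corrections. Set $W_h=1$ for $h\in\mathcal H$. Let $\phi$ be the continuous odd function that is $0$ on $[0,4\Delta_s]$, is $1$ on $[5\Delta_s,\infty)$, and is linear in between.
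>
> **Estimates in trial $t$:** Let $h_i$ be the point of $[0,1]$ nearest to
>
> $$v_i'G^{-1}\Big(b+\frac{\Lambda}{\Delta_s}\sum_{(\tau,j,\sigma)\in h,\ \tau\le t}\sigma v_j(\tau)\Big).$$
>
> Let $\hat\mu_i$ be the least solution in $[0,1]$ of $\sum_hW_h\,\phi(h_i-\hat\mu_i)=0$.
>
> **After an audit** of alternative $i$ with reward $x$, multiply each $W_h$ by $1+\frac{\Delta_s}{4}\phi(h_i-\hat\mu_i)(x-\hat\mu_i)$.

Figure 2: Algorithm CorrLinRel

The estimate exists because the sum is continuous in $\hat\mu_i$, nonnegative at $0$ and nonpositive at $1$.

The ingredients have precedents. Ben-David et al. (2009) index experts by lists of mistakes, and our count of corrections follows the perceptron argument of Novikoff (1962). Choosing a prediction at which the bets cancel is defensive forecasting (Vovk et al., 2005). Amortila et al. (2024) ignore small disagreements in order to avoid amplifying a uniform error.

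**Theorem 4** *Let*

$$F=\min\Big\{T,\ \sqrt{dT}+\varepsilon T+\min\big\{(Kd)^{1/4}\varepsilon^{1/2}T^{3/4},\ \varepsilon\sqrt d\,T\big\}\Big\}.$$

*(a) Given $\varepsilon$, let $\Delta$ be the least power of two that is at least*

$$\max\Big\{\sqrt{d/T},\ \varepsilon,\ \min\big\{(Kd\varepsilon^2/T)^{1/4},\ 3\varepsilon\sqrt{d\Lambda}\big\}\Big\}.$$

*Run CorrLinRel if $\Delta\le1/2$, and play arbitrarily otherwise. On every $\varepsilon$-linear instance, $R(T)=O(\Lambda^{5/2}F)$ with probability at least $1-\delta$.*

*(b) For every algorithm there is an $\varepsilon$-linear instance with $\mathbf E[R(T)]=\Omega\big(F/\sqrt{\ln(KT)}\big)$. This holds even if all feature vectors are revealed in advance.*

### 3.2 Analysis of Algorithm CorrLinRel

Fix a stage $s$, and note that $\varepsilon\le\Delta\le\Delta_s$. We use (1) with $\theta=f/\sqrt d$, so that $\|\theta\|\le1$. The trace of $G$ is at most $d(1+T)$, and hence $\ln\det G\le d\Lambda$. Lemma 3 gives

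$$N_s\le2d\Lambda^2/\Delta_s^2. \tag{2}$$

We first show that an accurate list exists. Then we show that the estimates rarely stray from it.

**Lemma 5** *There is a list $h^*\in\mathcal H$, determined by the instance and the input of the stage, with the following property. On the event of Lemma 2(a), $|h_i^*-\mu_i(t)|\le3\Delta_s$ for all $i\in A_s$ whenever step 2 is reached.*

**Proof.** We build $h^*$ trial by trial. For each correction $(\tau,j,\sigma)$ we add $(\Lambda/\Delta_s)\sigma v_j(\tau)$ to the vector $u$ in (1). With this modified $u$, the prediction of $h^*$ before projection onto $[0,1]$ is

$$\theta\cdot v_i+v_i'G^{-1}u+v_i'G^{-1}\xi.$$

Suppose that trial $t$ reaches step 2. As long as some $i\in A_s$ has $|v_i'G^{-1}u|>\Delta_s$, append $(t,i,\sigma)$ with $\sigma=-\operatorname{sign}(v_i'G^{-1}u)$. This changes $\Phi$ by

$$-\frac{2\Lambda}{\Delta_s}|v_i'G^{-1}u|+\frac{\Lambda^2}{\Delta_s^2}v_i'G^{-1}v_i\le-\Lambda.$$

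The potential is nonnegative and starts at no more than $1$. By Lemma 3 it grows by at most $\varepsilon^2$ in a learning trial. The total number $r$ of corrections therefore satisfies

$$r\le\frac{1+\varepsilon^2N_s}{\Lambda}\le\frac12+\frac{2d\Lambda\varepsilon^2}{\Delta_s^2}.$$

If $r\ge1$ then $r/2\le r-1/2$, so in all cases $r\le r_s$.

The construction uses no rewards or coins of the stage. After the corrections of a trial, the bias, the noise and the approximation error are each at most $\Delta_s$. Projection onto $[0,1]$ cannot increase the distance to $\mu_i(t)$. □

**Lemma 6** *Conditionally on the event of Lemma 2(a), with probability at least $1-e^{-\Lambda}$,*

$$\Delta_sM_s\le16K\Lambda r_s/\Delta.$$

**Proof.** Condition on the input and the learning rewards of the stage. These determine $h^*$, its predictions, and whether the event occurs.

If $r_s=0$, then $h^*$ is the only list. Thus $|\hat\mu_i-h_i^*|\le4\Delta_s$, and Lemma 5 gives $M_s=0$.

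Now let $r_s\ge1$. By the choice of $\hat\mu_i$, an audit leaves $\sum_hW_h$ unchanged. All weights stay positive, so

$$W_{h^*}\le|\mathcal H|\le(2KT+1)^{r_s}\le e^{\Lambda r_s}.$$

Put $\phi_i=\phi(h_i^*-\hat\mu_i)$. If $\phi_i\ne0$, then $|h_i^*-\hat\mu_i|>4\Delta_s$. Lemma 5 then implies $\phi_i(\mu_i(t)-\hat\mu_i)\ge|\phi_i|\Delta_s$.

An audit of $i$ multiplies $W_{h^*}$ by $1+Y$, where $|Y|\le\Delta_s|\phi_i|/4$ and, given the past, $\mathbf E[Y]\ge\Delta_s^2|\phi_i|/4$. Since $1/(1+y)\le1-y+2y^2$ for $|y|\le1/2$,

$$\mathbf E\Big[\frac1{1+Y}\Big]\le1-\frac{\Delta_s^2|\phi_i|}{8}.$$

Whether a trial is misjudged is decided before its audit coin is tossed. In a misjudged trial some $i\in A_s$ has $|h_i^*-\hat\mu_i|>5\Delta_s$, and hence $|\phi_i|=1$. This alternative is audited with probability at least $\Delta/(K\Delta_s)$. If $M$ counts the misjudged trials so far, it follows that

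$$\frac1{W_{h^*}}\exp\Big(\frac{\Delta\Delta_s}{8K}M\Big)$$

is a supermartingale with initial value $1$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$ we have $\Delta\Delta_sM_s/(8K)\le\Lambda r_s+\Lambda\le2\Lambda r_s$. □

**Proof of Theorem 4(a).** We show that $R(T)=O(\Lambda^2\Delta T)$. Together with $R(T)\le T$ and the choice of $\Delta$, this proves the claim. It is trivial if $\Delta>1/2$.

Otherwise the conclusions of Lemmas 2 and 6 hold for all stages with probability at least $1-3Se^{-\Lambda}\ge1-\delta$. Lemma 1 with $s_0=S$, inequality (2), and $d\le\Delta^2T$ give

$$R(T)=O\Big(\Lambda^2\Delta T+\frac{K\Lambda}{\Delta}\sum_{s=1}^Sr_s\Big).$$

If $\Delta\ge3\varepsilon\sqrt{d\Lambda}$, every $r_s$ is zero. If not, then $\Delta^4\ge Kd\varepsilon^2/T$, and the last term is $O(\Lambda^2Kd\varepsilon^2/\Delta^3)=O(\Lambda^2\Delta T)$. □

### 3.3 The Lower Bound

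All our lower bounds embed independent copies of the hard bandit problem of Auer et al. (2002). Let $2\le K'\le K$ and $0<g\le1/4$. A *group* consists of $n$ consecutive trials. One alternative, the *winner* of the group, is drawn uniformly from $\{1,\dots,K'\}$. Rewards are Bernoulli with mean $1/2+g$ for the winner and $1/2$ for the other $K'-1$ alternatives. Alternatives beyond $K'$ are copies of alternative $1$.

**Lemma 7** *Let $n\le K'/(20g^2)$. Suppose that the first $rn$ trials form $r$ groups whose winners are independent of each other and of all feature vectors. Then every algorithm has expected regret at least $grn/4$ in these trials.*

The proof is in Appendix A. Any trials left over at the end will repeat the features and reward distributions of the last group.

**Proof of Theorem 4(b).** Given vectors $y_{c,i}\in\mathbf R^{d-1}$ of norm at most $1$, we use the following feature vector for alternative $i$ in group $c$, and the following weight vector:

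$$z_{c,i}=\frac1{\sqrt2}(1,\,y_{c,i}),\qquad f=\sqrt2\Big(\frac12,\ g\sum_{c=1}^ry_{c,a_c}\Big). \tag{3}$$

Here $a_c$ is the winner of group $c$. It suffices to obtain each of the three terms of $F$, capped at $T$.

*First term.* Take $K'=2$, $r=\min\{T,\lfloor(d-1)/2\rfloor\}$, $n=\lfloor T/r\rfloor$, $g=1/(4\sqrt n)$, and orthonormal vectors $y_{c,i}$. The instance is exactly linear, and $\|f\|^2=1/2+2g^2r\le d$. Lemma 7 gives

$$\mathbf E[R(T)]=\Omega\big(\min\{T,\sqrt{dT}\}\big). \tag{4}$$

*Second term.* From now on let $\varepsilon>0$. Take $K'=2$, $r=T$, $n=1$, $g=\min\{\varepsilon,1/4\}$ and $y_{c,i}=0$. The instance is $\varepsilon$-linear, and the expected regret is $\Omega(\varepsilon T)$.

*Third term.* Take $K'=K$ and

$$Q=\frac{\varepsilon^2(d-1)}{8\ln(32KT)},\qquad g=\min\Big\{\frac14,\ \sqrt Q,\ \Big(\frac{QK}{20T}\Big)^{1/4}\Big\}.$$

The numbers $r_0=Q/g^2$ and $n_0=K/(20g^2)$ are at least $1$, and $r_0n_0\ge T$. Put $n=\min\{T,\lfloor n_0\rfloor\}$ and $r=\min\{\lfloor T/n\rfloor,\lfloor r_0\rfloor\}$. Then $T/4\le rn\le T$.

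Let all coordinates of all $y_{c,i}$ be independent random signs divided by $\sqrt{d-1}$. Given the winners and $y_{c,i}$, the difference between $f\cdot z_{c,i}$ and the mean reward is a sum of at most $r(d-1)$ independent terms $\pm g/(d-1)$. By Hoeffding's inequality, the probability that any of these differences exceeds $\varepsilon$ in absolute value is at most

$$2KT\exp\Big(-\frac{\varepsilon^2(d-1)}{2rg^2}\Big)\le2KT(32KT)^{-4}\le\frac1{16}.$$

Also $\mathbf E\|g\sum_cy_{c,a_c}\|^2=rg^2\le Q$. So with probability at least $15/16$ we have $\|f\|^2\le1/2+32Q\le d$. The random instance is therefore $\varepsilon$-linear with probability at least $7/8$.

The regret within the groups never exceeds $grn$, and by Lemma 7 its expectation is at least $grn/4$. Hence some $\varepsilon$-linear instance has expected regret at least $grn/8\ge gT/32$. □

## 4. Drifting Linear Value Functions

We now assume that $\mu_i(t)=f_t\cdot z_i(t)$ with $\|f_t\|\le\sqrt d$. Let $\mathcal Z$ be the set of all feature vectors of the instance. The *variation* and the *path length* of the sequence $(f_t)$ are

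$$\sum_{t<T}\max_{z\in\mathcal Z}|(f_{t+1}-f_t)\cdot z|\qquad\text{and}\qquad\sum_{t<T}\|f_{t+1}-f_t\|.$$

We write $V$ and $P$ for bounds on them. The variation counts changes in the value of every alternative, whether or not it is currently offered. It does not depend on the choice of coordinates, and it is at most the path length.

For bandits without features, Besbes et al. (2014) showed that the stationary rate $\sqrt{KT}$ becomes $K^{1/3}V^{1/3}T^{2/3}$ under drift. By analogy one would expect $d^{1/3}V^{1/3}T^{2/3}$ here. Cheung et al. (2019) studied path length for linear bandits with unrestricted sets of alternatives.

The closest work is that of Hu et al. (2026). They restart a stationary algorithm and treat the drift between restarts as an approximation error. For $K$ alternatives, the bound of Takemura et al. (2021) then gives a drift term $\sqrt d\,V^{1/3}T^{2/3}$, and hence also $\sqrt d\,P^{1/3}T^{2/3}$. We use the same reduction with a more accurate algorithm, and we prove matching lower bounds. The correct coefficients are $d^{1/3}\kappa^{1/6}$ for variation and $(d\kappa)^{1/6}$ for path length.

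### 4.1 An Algorithm for Drifting Value Functions

Algorithm AuditLinRel (Figure 3) uses plain ridge estimates and, when $K\le d$, includes the audits in the regression. An audit that hits a biased estimate then reduces the potential. The audits do not depend on the stage's rewards, so Lemma 2 still applies.

To account for path length we enlarge the feature space, as in the kernel version of SupLinRel by Valko et al. (2013). The additional coordinates come from the usual dyadic representation of partial sums (see, e.g., Dwork et al., 2010). A dyadic interval has the form $\{j2^\ell+1,\dots,(j+1)2^\ell\}$. Let $\mathcal D(t)$ be the partition of $\{1,\dots,t-1\}$ into dyadic intervals given by the binary expansion of $t-1$.

> **Algorithm AuditLinRel**
>
> If $T<4d$, play arbitrarily. Otherwise run the master with the least power of two $\Delta\ge\sqrt{d/T}$.
>
> **Vectors at stage $s$:** The first block of $v_i(t)$ is $\sqrt d\,z_i(t)$. There is one further block for each dyadic interval $J\subseteq\{1,\dots,T-1\}$. It equals $\frac{\Delta_s}{3\Lambda}z_i(t)$ if $J\in\mathcal D(t)$, and is zero otherwise.
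>
> **Estimates:** $\hat\mu_i=v_i'G^{-1}b$.
>
> **Audits** are recorded in $\Psi$ if $K\le d$, and ignored if $K>d$.

Figure 3: Algorithm AuditLinRel. Its running time is polynomial in $K$, $d$ and $T$.

**Theorem 8** *Suppose that $|\mu_i(t)-f_t\cdot z_i(t)|\le\varepsilon$ for all $i$ and $t$, where $\|f_1\|\le\sqrt d$ and $(f_t)$ has path length at most $P$. AuditLinRel, which knows neither $\varepsilon$ nor $P$, satisfies with probability at least $1-\delta$*

$$R(T)=O\Big(\Lambda^3\Big(\sqrt{dT}+\sqrt\kappa\,\big(\varepsilon+P/\sqrt d\big)\,T\Big)\Big).$$

For $P=0$ this combines the better term of each of the first two bounds listed in Section 3. Restarting the algorithm gives the optimal rates under drift.

**Theorem 9** *Let*

$$D(B)=\min\Big\{T,\ \sqrt{dT}+d^{1/3}\kappa^{1/6}B^{1/3}T^{2/3}\Big\}.$$

*(a) Given a bound $V$ on the variation, AuditLinRel with periodic restarts has regret $O(\Lambda^3D(V))$ with probability at least $1-\delta$. Given instead a bound $P$ on the path length, it has regret $O(\Lambda^3D(P/\sqrt d))$ with the same probability.*

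*(b) Every algorithm has expected regret $\Omega(D(V)/\ln\kappa)$ on some instance with variation at most $V$, and $\Omega(D(P/\sqrt d))$ on some instance with path length at most $P$. This holds even if all feature vectors are revealed in advance.*

### 4.2 Analysis of Algorithm AuditLinRel

**Proof of Theorem 8.** Put $\eta=5\Lambda^{3/2}\sqrt\kappa\,(\varepsilon+P/\sqrt d)$. The claim is trivial if $T<4d$ or $\eta>1$. Otherwise let $s_0$ be the largest $s\in\{0,\dots,S\}$ with $\Delta_s\ge\eta$. Then $\Delta_{s_0}\le\max\{\Delta,2\eta\}$. Fix a stage $s\le s_0$, and note that $\varepsilon\le\Delta_s$.

*The linear representation.* Let $\theta$ have first block $f_1/\sqrt d$, and for each $J$ the block $\frac{3\Lambda}{\Delta_s}\sum_{\tau\in J}(f_{\tau+1}-f_\tau)$. Then $\theta\cdot v_i(t)=f_t\cdot z_i(t)$, so (1) applies. There are at most $2\Lambda$ different interval lengths, and dyadic intervals of the same length are disjoint. Therefore

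$$\|\theta\|^2\le1+18\Lambda^3P^2/\Delta_s^2. \tag{5}$$

*Learning trials and audits.* The blocks of $v_i(t)$ after the first have total squared norm at most $\Delta_s^2/(4\Lambda)$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Also $\ln\det(I+X)\le\operatorname{tr}X$ for positive semidefinite $X$. With Lemma 3 we get

$$\frac{N_s\Delta_s^2}{2\Lambda}\le\ln\det G\le d\Lambda+\frac{|\Psi|\Delta_s^2}{4\Lambda}.$$

Thus $N_s\le4d\Lambda^2/\Delta_s^2$ if $K>d$, and $N_s\le4d\Lambda^2/\Delta_s^2+U_s$ if $K\le d$. Since $d\le\Delta\Delta_sT$, on the event of Lemma 2(b) both cases give

$$\Delta_s(N_s+U_s)=O(\Lambda^2\Delta T). \tag{6}$$

*Misjudged trials.* In step 2, call $i\in A_s$ *biased* if $|v_i'G^{-1}u|>2\Delta_s$. By (1), on the event of Lemma 2(a) every misjudged trial has a biased alternative.

Suppose first that $K>d$. Lemma 3 and (5) show that at all times

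$$\Phi\le\|\theta\|^2+\varepsilon^2N_s\le1+\eta^2/\Delta_s^2\le2.$$

By the Cauchy–Schwarz inequality, $|v_i'G^{-1}u|\le\Delta_s\sqrt{2/\Lambda}\le\Delta_s$ in step 2. No alternative is biased, and $M_s=0$.

Now suppose that $K\le d$. Let $H$ count the audits of biased alternatives, and let $M$ count the trials that have a biased alternative. In each such audit, the term subtracted in Lemma 3 is at least $\Delta_s^2/2$. Since $\Phi\ge0$,

$$H\le2\big(\|\theta\|^2+\varepsilon^2|\Psi|\big)/\Delta_s^2.$$

Whenever $M$ increases, $H$ increases with conditional probability at least $\rho=\Delta/(K\Delta_s)$. Hence $\exp(\rho M/2-H)$ is a supermartingale, and $M\le2(H+\Lambda)/\rho$ with probability at least $1-e^{-\Lambda}$. Using (5), (6), and $K\le d\le\Delta^2T$, we obtain

$$\Delta_sM_s\le\frac{4K}{\Delta}\big(\|\theta\|^2+\varepsilon^2|\Psi|+\Lambda\big)=O\Big(\Lambda\Delta T+\frac{\eta^2T}{\Delta_s}\Big). \tag{7}$$

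All the events used hold together with probability at least $1-3Se^{-\Lambda}\ge1-\delta$. Insert (6) and (7) into Lemma 1. Since $S\le\Lambda$ and $\sum_{s=1}^{s_0}\eta^2/\Delta_s\le2\eta$, the result is $R(T)=O(\Lambda^3\Delta T+\eta T)$. □

**Proof of Theorem 9(a).** Cut the trials into windows of length $n\le T$, the last possibly shorter. Run AuditLinRel afresh in each window with confidence parameter $\delta/T$. This at most doubles $\Lambda$.

A window with variation $V_j$ is approximated within $V_j$ by its first weight vector. So Theorem 8 applies with $\varepsilon=V_j$ and path length zero. Alternatively, it applies with $\varepsilon=0$ and the path length of the window. Let $B=V$ or $B=P/\sqrt d$, respectively. Summing over the at most $2T/n$ windows gives

$$R(T)=O\Big(\Lambda^3\big(T\sqrt{d/n}+\sqrt\kappa\,Bn\big)\Big).$$

Let $n^*=(dT^2/(\kappa B^2))^{1/3}$, with $n^*=\infty$ if $B=0$. If $n^*<1$, then $D(B)=T$ and there is nothing to prove. Otherwise take $n=\min\{T,\lceil n^*\rceil\}$. □

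### 4.3 The Lower Bound

We divide time into periods and present fresh bandit problems in each period. To keep the variation small, a winner must acquire its high value long before it is offered and lose it long afterwards. The weight vector thus contains many past and future winners at once. Yet they must have no effect on the current rewards, since the algorithm could otherwise identify future winners in advance.

We achieve this with a hierarchy of subspaces. A winner whose period is about $2^\ell$ periods away is stored at level $\ell$, in a subspace orthogonal to the current features. As time passes it moves gradually between levels. The move leaves the winner's own value unchanged. It affects other alternatives only slightly, because their features are nearly orthogonal to the winner's.

**Lemma 10** *Let $m\ge2$ and $p=2^m$. There are vectors $y_{k,i}\in\mathbf R^{8(m-1)p^2}$, for $k\in\mathbf Z$ and $1\le i\le p^2$, with $\|y_{k,i}\|^2\le m$ and the following property. For every sequence $(a_k)_{k\in\mathbf Z}$ in $\{1,\dots,p^2\}$ there are vectors $w_j$ with $\|w_j\|\le p$ such that, for all $j$, $k$ and $i$,*

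$$w_j\cdot y_{j,i}=\mathbf 1\{i=a_j\}, \tag{8}$$

$$|(w_{j+1}-w_j)\cdot y_{k,i}|\le4m/p. \tag{9}$$

**Proof.** *Nearly orthogonal bases.* We use the mutually unbiased bases of Wocjan and Beth (2005). Index the coordinates of $\mathbf R^{p^2}$ by the points of the plane over the field with $p$ elements. Fix one of the $p$ finite slopes. On each of the $p$ lines of this slope, place the $p$ rows of an orthogonal Hadamard matrix with entries $\pm p^{-1/2}$. This gives an orthonormal basis.

Lines of different slopes meet in exactly one point. So vectors from different bases have inner product $\pm1/p$. Number the bases modulo $p$, and let $\beta_{k,i}$ be vector $i$ of basis $k\bmod p$.

*Levels.* For integers $x$ and $\ell\ge-1$, let

$$\psi_\ell(x)=\min\Big\{1,\max\Big\{0,\ 2-\frac{|x|+1}{2^\ell}\Big\}\Big\}.$$

Then $\psi_{-1}=0$. For $\ell=0,\dots,m-2$ define

$$\alpha_\ell=\psi_\ell-\psi_{\ell-1}\ge0,\qquad\chi_\ell(k)=\lfloor k/2^{\ell-1}\rfloor\bmod8.$$

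We need three facts.

1. We have $\alpha_0(x)=\mathbf 1\{x=0\}$. If $\ell\ge1$ and $\alpha_\ell(k-j)>0$, then $2^{\ell-1}\le|k-j|<2^{\ell+1}$. The floors defining $\chi_\ell(k)$ and $\chi_\ell(j)$ then differ by a number from $1$ to $4$, so $\chi_\ell(k)\ne\chi_\ell(j)$.
2. The sum $\sum_\ell\alpha_\ell=\psi_{m-2}$ vanishes unless $|x|\le p/2-2$. It changes by at most $4/p$ between consecutive integers.
3. Each $\psi_\ell$ has total variation at most $2$ on $\mathbf Z$. Hence $\sum_x|\alpha_\ell(x)-\alpha_\ell(x-1)|\le4$.

*The vectors.* Let $\mathbf e_{\ell,c}$, for $0\le\ell\le m-2$ and $0\le c\le7$, be the standard basis of $\mathbf R^{8(m-1)}$. Set

$$y_{k,i}=\sum_\ell\mathbf e_{\ell,\chi_\ell(k)}\otimes\beta_{k,i},\qquad w_j=\sum_{k'\in\mathbf Z}\sum_\ell\alpha_\ell(k'-j)\,\mathbf e_{\ell,\chi_\ell(k')}\otimes\beta_{k',a_{k'}}.$$

Then $\|y_{k,i}\|^2=m-1$, and $\|w_j\|\le\sum_x\psi_{m-2}(x)\le p$. Moreover,

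$$w_j\cdot y_{k,i}=\sum_{k'}\sum_\ell\alpha_\ell(k'-j)\,\mathbf 1\{\chi_\ell(k')=\chi_\ell(k)\}\ \beta_{k',a_{k'}}\cdot\beta_{k,i}. \tag{10}$$

For $k=j$, fact 1 removes every term except the one with $\ell=0$ and $k'=j$. This proves (8).

For (9), consider first the terms with $k'\equiv k\pmod p$. Each $\chi_\ell$ has period $2^{\ell+2}$, which divides $p$. All the indicators in (10) therefore equal $1$, and such a $k'$ contributes $\psi_{m-2}(k'-j)\mathbf 1\{a_{k'}=i\}$. By fact 2, at most one such $k'$ contributes at time $j$ or $j+1$, and its contribution changes by at most $4/p$.

In every other term the inner product is $\pm1/p$. By fact 3, these terms together change by at most $4(m-1)/p$. Adding the two bounds gives (9). □

**Proof of Theorem 9(b).** Let $C$ be the available budget, $V$ or $P$. We use periods consisting of $q$ groups with $K'$ alternatives each, where $qK'\le d$. All winners are independent, and the weight vector is constant during a period.

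Suppose that the means of the groups can be realized exactly, with features that do not depend on the winners, and that each change of period uses at most $\nu g$ of the budget. Put

$$g=\min\Big\{\frac14,\Big(\frac{qK'C}{40\nu T}\Big)^{1/3}\Big\},\qquad n=\Big\lfloor\frac{K'}{20g^2}\Big\rfloor\ge\frac{K'}{40g^2}.$$

Here we may assume $C>0$, since (4) covers $C=0$.

If $qn\le T$, use $\lfloor T/(qn)\rfloor$ periods. They consume at most $\nu gT/(qn)\le C$ of the budget, and Lemma 7 gives expected regret at least $gT/8$. If $qn>T$, then $gT\le\min\{T,\sqrt{dT}\}$, and the stationary instance of (4) gives $\Omega(gT)$. Combining either case with (4), we get the lower bound

$$\Omega\Big(\min\Big\{T,\ \sqrt{dT}+(qK'C/\nu)^{1/3}T^{2/3}\Big\}\Big). \tag{11}$$

It remains to choose the constructions.

*Path length.* In every period use (3) with the same $qK'\le d-1$ orthonormal vectors. A change of period moves the weight vector by at most $2g\sqrt q$. Take $K'=\min\{K,d-1\}$, $q=\lfloor(d-1)/K'\rfloor$ and $\nu=2\sqrt q$. Then $qK'/\nu=\Omega(\sqrt{d\kappa})$, and (11) is $\Omega(D(P/\sqrt d))$.

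*Variation, $\kappa<256$.* Use the same construction with $K'=2$ and $q=\lfloor(d-1)/2\rfloor$. Each value changes by at most $g$, so $\nu=1$. Then $qK'/\nu=\Omega(d)$, which suffices.

*Variation, $\kappa\ge256$.* Let $m\ge2$ be the largest integer with $4^m\le K$ and $8m4^m\le d$. Put $p=2^m$, $K'=p^2$ and $q=\lfloor d/(8mp^2)\rfloor$. For each $c=1,\dots,q$, apply Lemma 10 to the winners of the $c$-th groups of the periods, extended arbitrarily to all integers. Call the resulting vectors $w_j^c$.

Let $\mathbf e_1,\dots,\mathbf e_q$ be the standard basis of $\mathbf R^q$. In period $j$, the feature vector of alternative $i$ in group $c$ and the weight vector are

$$\frac1{\sqrt2}\Big(1,\ \frac{\mathbf e_c\otimes y_{j,i}}{\sqrt m}\Big)\qquad\text{and}\qquad\sqrt2\Big(\frac12,\ g\sqrt m\sum_{c=1}^q\mathbf e_c\otimes w_j^c\Big).$$

Their dimension is $1+8(m-1)p^2q\le d$, and we pad them with zeros. The features have norm at most $1$. The weight vectors have squared norm at most $1/2+2g^2mqp^2\le d$.

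By (8), the means are exactly those of the groups. Each feature vector involves only one $c$, so (9) gives $\nu=4m/p$.

Finally, $qK'\ge d/(16m)$ and $m\le\log_4\kappa$. The maximality of $m$ gives $p^2\ge\kappa/(32(m+1))$. Hence

$$\frac{qK'}{\nu}\ge\frac{dp}{64m^2}=\Omega\Big(\frac{d\sqrt\kappa}{\ln^3\kappa}\Big),$$

and (11) is $\Omega(D(V)/\ln\kappa)$. □

## 5. Conclusion

For instances fixed in advance, we have found the minimax regret, up to powers of $\ln(KT)$, under a known bound on the approximation error, the variation, or the path length. In each case the number of alternatives enters polynomially, although it is almost irrelevant in the exact stationary model. For $T\ge d$, the rate $\sqrt{dT}$ tolerates errors up to about $\sqrt{d/(\kappa T)}$. Confidence bounds in stages attain all three rates once random audits are added and, for approximation error, corrections as well.

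Several questions remain. CorrLinRel may use exponentially many lists, and we do not know whether the full rate of Theorem 4 can be attained in polynomial time or without knowing $\varepsilon$. Our bounds are not tight when $K$ is exponential in $d$, because powers of $\ln K$ then matter. The proofs also use that the instance is fixed in advance, and the rates may be larger when features or drift react to past rewards.

## Appendix A. Proof of Lemmas 3 and 7

**Proof of Lemma 3.** Put $\omega=v'G^{-1}v$ and $\gamma=v'G^{-1}u$. By the Sherman–Morrison formula, the new potential is

$$\Phi+2e\gamma+e^2\omega-\frac{(\gamma+e\omega)^2}{1+\omega}=\Phi+e^2-\frac{(e-\gamma)^2}{1+\omega}.$$

The same update multiplies $\det G$ by $1+\omega\ge1$. In a learning trial $\omega>\Delta_s^2/\Lambda$. The second claim follows from $\ln(1+x)\ge x/2$ for $x\in[0,1]$. □

**Proof of Lemma 7.** Consider one group. Condition on all features, on the algorithm's random choices, and on everything before the group. The winner is still uniform. A choice of a copy of alternative $1$ counts as a choice of alternative $1$.

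Let $n_i$ count the choices of $i$ in the group. Write $\mathbf E_i$ for expectation when $i$ is the winner, and $\mathbf E_0$ when all means are $1/2$. The Kullback–Leibler divergence of the law of the observations under $\mathbf E_0$ from that under $\mathbf E_i$ is

$$-\tfrac12\ln(1-4g^2)\,\mathbf E_0[n_i]\le\tfrac52g^2\,\mathbf E_0[n_i].$$

Pinsker's inequality gives $\mathbf E_i[n_i]\le\mathbf E_0[n_i]+n\sqrt{5g^2\mathbf E_0[n_i]/4}$. Since $\sum_i\mathbf E_0[n_i]=n$, concavity of the square root yields

$$\frac1{K'}\sum_{i=1}^{K'}\mathbf E_i[n_i]\le\frac n{K'}+n\sqrt{\frac{5g^2n}{4K'}}\le\frac{3n}4.$$

Each group therefore contributes expected regret at least $gn/4$. □
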